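# One Lost Message in Synchronized DEC-MDPs and the Limits of Polynomial Encodings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Planning for transition independent agents that synchronize their views is in NP. Shen, Becker and Lesser explained this through polynomial encodings of the interaction history, and proposed such encodings as approximations when synchronization is asymmetric. We study a minimal asymmetry. Two transition independent agents send each other their current local states at every step of a finite horizon, and exactly one message, chosen uniformly at random, is lost. Its sender is told $D$ steps later. Planning is in P for $D=0$, NP-complete for $D=1$, PSPACE-complete for every fixed $D\ge2$, and NEXP-complete if the sender is never told.

In the last case we also determine, up to a constant factor, the best worst-case additive error for systems with uncontrolled dynamics and step costs in $[0,1]$. A memoryless policy is within 1 of the optimal total cost. For an absolute constant $\varepsilon>0$, approximating that cost within $\varepsilon$ is NEXP-hard, and a policy that comes within $\varepsilon$ can require an encoding of size $2^{\Omega(\sqrt T)}$ for horizon $T$.

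**Keywords:** Complexity, Asymmetric Synchronization, DEC-MDP

## 1. INTRODUCTION

Planning for decentralized MDPs (DEC-MDPs) is NEXP-complete [4], but it falls to NP when the agents have independent transitions and observations and all communication is synchronizing [8, 18]. Shen, Becker and Lesser [18] attribute the drop to the existence of a polynomial encoding of the interaction history. They also introduce *asymmetric synchronization*, in which one agent may learn the global state while the other does not. They suggest approximating it by remembering the last few interactions, and leave the quality of such approximations open.

This paper asks how much asymmetry their positive results can tolerate. We take agents that synchronize at every step and remove one random message. The complexity then depends on when the sender finds out.

| Delay of the notice | Complexity | Polynomially encodable |
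|---|---|---|
| $D=0$ | in P | yes |
| $D=1$ | NP-complete | yes |
| fixed $D\ge2$ | PSPACE-complete | no |
| never | NEXP-complete | no |

Our strongest results concern the last row. They hold when the world is an uncontrolled Markov chain, agent 1 sees all of it, and agent 2 misses at most one step. With step costs in $[0,1]$, remembering only the latest interaction loses at most 1 in such a system. We prove that no polynomial encoding improves this guarantee by more than a constant factor, and that estimating the optimum to within a small constant is NEXP-hard. The main device is a *relay*, a process of constant size that makes one misunderstanding between the agents persist to the end of the horizon.

Earlier hardness results for exact [1, 4] and approximate [15] planning give the agents long private observation sequences. So do the consensus games of [5, 6], which are the closest work in technique. One-step team problems [21] and one-step delayed sharing [11] are known to be NP-hard, and the PSPACE-hardness under information sharing in [11] comes from a hidden state. Algorithms for unreliable links have been given for stochastic delays [19] and for linear systems with acknowledgements [13]. To our knowledge, none of the earlier PSPACE or NEXP lower bounds covers a state that is shared at every step but one.

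We borrow chains of indistinguishable runs from the coordinated attack problem [9, 17], bit-by-bit questions from [4], and the common information method from [12].

Section 2 defines the model. Section 3 treats losses that are reported, and Section 4 gives the main construction for losses that are not. Section 5 derives the limits on approximation, and Section 6 concludes.

## 2. FORMAL MODELS

**Definition 1.** A *single-loss system* has two agents and a horizon $T$, given in unary. Each agent has a finite local MDP, and the two evolve independently. At step $t$, each agent observes its local state and sends that state, and nothing else, to the other. Both then act and incur a joint cost $c_t(s_t,a_t)\in[0,1]$ that depends on the global state and the joint action. Transitions and costs are rational and may depend on $t$.

Exactly one of the $2T$ messages is lost, chosen uniformly and independently of everything else. The receiver notices the gap at once. With *delay* $D$, the sender of a message lost at step $\ell$ is told before acting at step $\ell+D$. With $D=\infty$ it is never told.

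Adding the time and the record of the loss to the state gives a DEC-MDP. At each step an agent receives either the other's whole local state or nothing, so the protocol is an asymmetric synchronization. We write OPT for the least expected total cost, and the decision problem asks whether OPT is at most a given rational. Policies can be taken to be deterministic. A system is *passive* if actions do not affect transitions.

**Definition 2.** A policy has an *encoding of size $N$* if it keeps a memory $e_t\in\{1,\dots,N\}$, computes $e_t$ from $t$, $e_{t-1}$ and the current observation, and chooses its action from $t$ and $e_t$. A class of systems is *polynomially encodable* if it has optimal joint policies with encodings of size polynomial in the instance.

The update rule is implicit in [18]. Without it, the action set itself would be an encoding.

## 3. LOSSES THAT ARE REPORTED

### 3.1 Upper Bounds

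**Theorem 1.** *Deciding a single-loss system is in P for $D=0$, in NP for $D=1$, and in PSPACE for every fixed finite $D$. For $D\le1$ the systems are polynomially encodable.*

**Proof.** Suppose the loss occurs at step $\ell$. From step $\ell+\max(D,1)$ on, both agents see the global state and know that no further loss will occur. We may fix them to follow an optimal policy of the centralized MDP from then on.

Let $D\ge1$. Any other view at step $t$ consists of the complete state history $h$ through step $t-D$ (empty if $t\le D$), followed by at most $D$ observations. Collect both agents' actions for all these views into a *table* attached to $h$. It has polynomial size.

Runs that begin with $h$ and lose a message at step $|h|+1$ use only tables attached to prefixes of $h$. Given those tables, their contribution to the expected cost is computable in polynomial time. We can therefore compute OPT depth first, minimizing over the table at each history and summing over its extensions. The depth and all bit lengths are polynomial, so this takes polynomial space.

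For $D=1$, condition on the history through step $t-1$ and on no loss before $t$. The remaining problem depends only on the triple $(t,s_{t-1},a_{t-1})$. By backward induction, some optimal policy uses one table per triple. An agent can maintain the triple until it learns of a loss, which gives a polynomial encoding. Such a policy can be guessed and evaluated in polynomial time.

For $D=0$ the same triples suffice, and both agents know whether the loss occurs at the current step. If it does not, optimize the joint action for each global state. If it does, then for each local state of the receiver, try each of its actions against the sender's best reply in each global state. Backward induction now takes polynomial time. □

### 3.2 Lower Bounds

Agent 2 needs a contingency plan for the case that the next message is lost. When the notice takes two steps, we can force this plan to stay fixed over time, so that it stores an assignment too large to fit in the state.

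**Theorem 2.** *Deciding whether $\mathrm{OPT}=0$ is NP-hard for $D=1$ and PSPACE-hard for every $D\ge2$. For $D\ge2$, single-loss systems are not polynomially encodable.*

**Proof.** Take a quantified 3CNF formula with variables $1,\dots,n$ in quantifier order, each occurring in some clause. Let $T=2n+1$, with no cost at the last step. Variable $k$ is *active* at steps $t\ge2k$.

Agent 2's state is a fresh uniform variable $j_t$, and its action is a value for $j_t$. Agent 1's state has three parts:

- a fresh uniform clause $C_t$, to whose variables its action assigns values;
- a *memo*, which is blank with probability $1/2$ (always at step 1) and otherwise repeats its previous clause and action;
- a bit $y_t$, where $y_{2k-1}=y_{2k}$ is a fresh coin if $k$ is universal and 0 otherwise.

Step $t\le2n$ costs 1 if any of the following holds, and 0 otherwise.

1. Variable $j_t$ is active, occurs in $C_t$, and gets different values from the two agents.
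2. Variable $j_t$ was active at step $t-1$, and the memo gives it a value different from agent 2's.
3. We have $t=2k$ and $j_t=k$ for a universal $k$, and agent 2's value is not $y_t$.
4. We have $t=2n$, and agent 1's action falsifies $C_t$.

Suppose the formula is true. Each coin is sent twice, so both agents can compute the values of all active variables under a fixed winning strategy. Playing these values costs 0.

Conversely, fix a policy of cost 0. Call a global state *plain* if its memo is blank. Any history of plain states with legal bits $y_t$ has positive probability, whatever the actions. For such a history $h$ of length $t-1$, let $\beta_h(k)$ be agent 2's action at step $t$ when $j_t=k$ and agent 1's step-$t$ message is lost.

*Agreement.* Let the state at step $t\le 2n$ be plain, with $j_t=k$ active and occurring in $C_t$. If nothing has been lost, both agents give $k$ the value $\beta_h(k)$. Agent 1 does so by rule 1, since it cannot exclude that its message was just lost. Agent 2 then does so by rule 1.

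*Persistence.* Let $D\ge2$, let $k$ be active at step $t<2n$, and let $s$ be plain. We claim that $\beta_{hs}(k)=\beta_h(k)$. Choose a clause $C$ containing $k$. Let $s^*$ be the plain state with clause $C$, variable $k$ and the same bit as $s$. After $hs^*$, it is possible that the memo records agent 1's action, $j_{t+1}=k$, and agent 1's message is lost. Agreement and rule 2 give $\beta_{hs^*}(k)=\beta_h(k)$.

Now let plain states $u,\tilde u$ have the same bit and differ in only one agent's component. Follow each with the same plain state $s'$, having clause $C$ and variable $k$, and let that agent's step-$t$ message be lost. At step $t+1$ the receiver has the same view in both runs. The sender has not yet been told, so by agreement it gives $k$ the values $\beta_{hu}(k)$ and $\beta_{h\tilde u}(k)$ respectively. Rule 1 makes these equal. Two such changes turn $s$ into $s^*$, proving the claim.

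*Satisfaction.* Let $|h|=2n-1$, and let the next state be plain with clause $C$. If agent 2's message is lost, agent 1's action does not depend on $j_{2n}$, and it satisfies $C$ by rule 4. Agent 2 acts as if nothing were lost. Letting $j_{2n}$ range over the variables of $C$, rule 1 shows that agent 1's action agrees with $\beta_h$. Hence $\beta_h$ satisfies every clause.

Fix the clauses and variables along a plain history, and vary only the coins. By persistence, the final value of $k$ is determined by the first $2k-1$ steps. By rule 3, it equals the coin when $k$ is universal. This is a winning strategy, so the formula is true.

For $D=1$, take an unquantified formula and keep only the last two steps and rules 1 and 4. Agreement and satisfaction show that $\mathrm{OPT}=0$ exactly when the formula is satisfiable.

Finally, for $D\ge2$, make every variable universal and delete rule 4. Then $\mathrm{OPT}=0$, and in any optimal policy $\beta_h$ lists all $n$ coins when $|h|=2n-1$. Agent 2 therefore needs $2^n$ memory states. □

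## 4. LOSSES THAT ARE NEVER REPORTED

From now on $D=\infty$. We show that a passive system can express the optimum of an exponentially large system of equations, scaled only by a constant. Addition of bits and bit strings is modulo 2.

### 4.1 Parity Tests

**Definition 3.** A *parity test* $\Phi$ on strings $\xi\in\{0,1\}^m$ has the following parts.

- A list of *symbols*. Symbol $j$ has a set $I_j$ of live coordinates and a *view* $\lambda_j(\xi)\in\{0,1\}^m$. Bit $i$ of the view is 0 if $i\notin I_j$. Otherwise it is $\xi_i$ plus a function of $\xi_1,\dots,\xi_{i-1}$.
- A list of *equations* in unknown Boolean functions $F_j$. Equation $C$ has the form
$$F_{j_1}(\lambda_{j_1}(\xi))+F_{j_2}(\lambda_{j_2}(\xi))=p_C(\xi),$$
where $j_1=j_2$ is allowed. It comes with an explicit deterministic automaton reading $\xi$. The state $q_i$ after $i$ bits determines bit $i$ of both views, and $q_m$ determines $p_C(\xi)$.

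Let $\mathrm{viol}(F)$ be the probability that a uniform equation fails at a uniform $\xi$. Let $\mathrm{unsat}(\Phi)$ be its minimum over $F$.

**Theorem 3.** *There is an absolute constant $\kappa$ with the following property. From a parity test $\Phi$ and a rational $\theta\in(0,1]$, one can construct in polynomial time a passive single-loss system with $D=\infty$, horizon $\Theta(m^2)$, costs in $\{0,1\}$, 32 actions per agent and one local state for agent 2, such that:*

*(a) $\mathrm{OPT}\le\theta\cdot\mathrm{unsat}(\Phi)/4$.*

*(b) Every joint policy costs at least $\dfrac{\theta\cdot\mathrm{viol}(F)}{4(1+\kappa\theta)}$ for some $F$. If agent 1's policy has an encoding of size $N$, each $F_j$ can be computed by reading its argument from left to right with $N$ memory states.*

### 4.2 Construction

Put $H=2m+2$, $R=4H+4$ and $T=2RH$. Agent 1's state consists of the time, a relay letter and an episode letter.

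**The relay.** Write $\mathbf 1=11111$, and let $B$ be the six strings in $\{0,1\}^5$ of weight at most 1. Set $v_0=v_1=0$. Draw $v_2,v_3,\dots$ uniformly from $\{0,1\}^5$ and noises $n_t^-,n_t^+$ uniformly from $B$, all independently. Call this collection $\omega$, and put
$$z_t=(l_t,v_t,r_t),\qquad l_t=v_{t-1}+n_t^-,\qquad r_t=v_{t+1}+n_t^+.$$
The relay letter at step $t$ is $z_t$ *up to complementing all three strings together*.

**The episodes.** The first half of the horizon consists of $R$ independent episodes of length $H$. In the second half the episode letter is blank. An episode draws a uniform equation $C$, with symbols $j_1,j_2$, and a uniform $\xi$. Put $p=p_C(\xi)$. For $s\in\{1,2\}$ and $y=\lambda_{j_s}(\xi)$, define two words:
$$\begin{aligned}
\text{open:}&\quad (C,q_1)\,(C,q_1)\cdots(C,q_m)\,(C,q_m)\ \ (C,p,s)\,(C,p,s),\\
\text{closed:}&\quad (j_s,y_1)\,(j_s,y_1)\cdots(j_s,y_m)\,(j_s,y_m)\ \ j_s\ j_s.
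\end{aligned}$$
The last two letters are *tags*, and they *name* the symbol $j_s$. The episode independently draws a *mode*.

- In mode $(s,\tau)$, where $0\le\tau\le H$, the first $\tau$ letters come from the open word and the rest from the closed word.
- In the *mixed* mode, the word is open and its tags are $(C,p,1)$ and $(C,p,2)$. At the second tag, the relay shows $l_t+p\mathbf 1$ in place of $l_t$.

Each of the $2H+2$ modes other than $(2,H)$ has probability $\theta/R$. Mode $(2,H)$ has the remaining probability, which is at least $1/2$.

**The costs.** The agents choose strings $a,b\in\{0,1\}^5$. The first half of the horizon is free. A step $t>T/2$ costs 0 if $a\in\{v_t,v_t+\mathbf 1\}$ and $b$ is within Hamming distance 1 of $a$. Otherwise it costs 1. This depends only on the current state and actions.

**The Markov property.** Given $z_1,\dots,z_t$, the strings $l_{t+1},v_{t+1},r_{t+1}$ are independent and uniform on $v_t+B$, $r_t+B$ and $\{0,1\}^5$ respectively. This rule commutes with complementation and ignores $l_t$.

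After an open letter, the rest of the episode depends only on that letter, the unread bits of $\xi$, and the undisclosed part of the mode. After a closed letter, the live bits of $y$ not yet shown are uniform and independent of the past. The modification in the mixed mode is determined by two consecutive tags. The states therefore form a Markov chain, and its transitions are computable in polynomial time.

### 4.3 Analysis

**Proof of Theorem 3(a).** Fix $F$ with $\mathrm{viol}(F)=\mathrm{unsat}(\Phi)$. Starting from $v_1=0$, an observer can resolve each relay letter, because $v_i$ is within distance 1 of $r_{i-1}$. If step $i$ is missing, it can still resolve step $i+1$. Indeed, $l_{i+1}$ is within distance 2 of $r_{i-1}$ (of 0, if $i=1$), while its complement is at distance at least 3. The only exception is a missing first tag of a mixed episode. In that case all later strings are recovered with the offset $p\mathbf 1$.

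For each episode, agent 1 takes the symbol $j$ named by the first tag and computes $F_j(\lambda_j(\xi))$. With $f$ the sum of these bits, it plays $v_t+f\mathbf 1$.

Agent 2 can do the same, since every bit of a view appears twice. If a first tag is missing, it uses the second. If the current step is missing, it plays $r_{t-1}+f\mathbf 1$.

A cost can arise only if the lost message is the first tag of a mixed episode. The two answers then differ by $(p+F_{j_1}+F_{j_2})\mathbf 1$, which is nonzero exactly when that episode's equation fails. The expected cost is
$$\frac R{2T}\cdot\frac\theta R\cdot\mathrm{viol}(F)\cdot\frac T2=\frac{\theta\cdot\mathrm{viol}(F)}4.\qquad\square$$

**Proof of Theorem 3(b).** Fix a joint policy of cost $c$. For a step $t>T/2$ and $i\le t$, let $\mathrm{err}_i$ be the probability of cost 1 at step $t$, given that agent 1's step-$i$ message is lost. Put $J=\sum_{i\le t}\mathrm{err}_i$. Step $t$ contributes at least $J/(2T)$ to $c$, so we can fix a step $t$ with $J\le4c$.

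In these runs, agent 1's action $a$ at step $t$ is a function of the state path. The path is determined by $\omega$ and the sequence $E$ of episode letters. Define the *sign* $\sigma(E,\omega)$ to be 1 if $a=v_t+\mathbf 1$, and 0 otherwise. A path *errs at $i$* if losing its $i$th state gives cost 1 at step $t$. We use the following observation.

(∗) *If two paths differ only at step $i\le t$ and neither errs at $i$, then agent 1's two actions are within distance 2.*

This holds because agent 2 takes the same action on both paths when step $i$ is lost.

*Step 1: the sign hardly depends on the relay.* We claim that for an independent copy $\omega'$ and an absolute constant $\kappa_0$,
$$\Pr[\sigma(E,\omega)\ne\sigma(E,\omega')]\le\kappa_0J.\tag{1}$$

A *move at $i$* replaces one legal relay configuration by another, changing only the triple $z_i$ and at most one bit of $v_i$. A move at $i>t$ preserves the sign. So does a move at $i\le t$ if neither path errs at $i$: by (∗), the string $a+v_t\in\{0,\mathbf 1\}$ changes in at most three bits.

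Any change of $(v_i,n_i^-,n_i^+)$ can be made with at most 20 moves at $i-1$, $i$ and $i+1$. First set $r_{i-1}$ and $l_{i+1}$ equal to $v_i$. Then correct the bits of $v_i$ one at a time, resetting $r_{i-1}$ and $l_{i+1}$ to $v_i$ after each. Finally, set the noises to their target values. Only the variables $v_i,n_{i-1}^+,n_i^-,n_i^+,n_{i+1}^-$ are altered. So if the starting configuration is uniform, each intermediate one has density at most $32\cdot6^4$ relative to the uniform distribution.

Replace the variables of $\omega$ by those of $\omega'$ for $i=1,\dots,t+1$ in turn. Later variables do not affect the sign, and each hybrid is uniform. The $i$th replacement changes the sign with probability at most
$$40\cdot32\cdot6^4\,(\mathrm{err}_{i-1}+\mathrm{err}_i+\mathrm{err}_{i+1}),$$
where terms with index outside $1,\dots,t$ are zero. Summing over $i$ proves (1).

*Step 2: an assignment from one episode.* Choose an episode whose steps satisfy $\sum_i\mathrm{err}_i\le J/R$. Let $\mathrm{err}_i(M)$ denote $\mathrm{err}_i$ conditioned on this episode having mode $M$. Every mode has probability at least $\theta/R$, so
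$$\sum_M\ \sum_{i\text{ in the episode}}\mathrm{err}_i(M)\le J/\theta.\tag{2}$$
Draw $\omega$ and the other episodes. Define $F_j(y)$ to be the sign when the chosen episode shows the closed word for $j$ and $y$. (Symbols that occur in no equation are irrelevant.) All other letters are fixed, so agent 1's encoding computes $F_j$ from left to right.

*Step 3: the assignment is good.* Draw $C$ and $\xi$ for the chosen episode, and let $u$ be the step of its first tag. Obtain $\omega^p$ from $\omega$ by adding $p\mathbf 1$ to every $v_i$ with $i>u$. Given all the episodes, $\omega^p$ has the same distribution as $\omega$. Its only visible effect is to add $p\mathbf 1$ to $r_u$ and $l_{u+1}$.

Write $[M,\omega]$ for the path with mode $M$ and relay $\omega$. Consider the two chains
$$[(1,0),\omega],\ [(1,1),\omega],\ \dots,\ [(1,H),\omega],\ [\text{mixed},\omega],\ [(2,H),\omega^p]$$
and
$$[(2,H),\omega],\ [(2,H-1),\omega],\ \dots,\ [(2,0),\omega].$$
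Consecutive paths differ at one step of the episode. In particular, the mixed path differs from its predecessor only at $u+1$, and from its successor only at $u$.

Consider the events that a path errs at a step where it differs from a neighbor. Distinct events correspond to distinct terms of (2), so the probability that any occurs is at most $J/\theta$. If none occurs, then $a$ is constant along each chain by (∗), because its two permitted values are at distance 5.

Next, compare the signs of $[(2,H),\omega^p]$ and $[(2,H),\omega]$ with that of $[(2,H),\omega']$. Mode $(2,H)$ has probability at least $1/2$. By (1), the first two signs therefore differ with probability at most $4\kappa_0J$.

Suppose that neither failure occurs. The first path has sign $F_{j_1}(\lambda_{j_1}(\xi))$. The last path of the first chain has the same action, but its $v_t$ is shifted by $p\mathbf 1$, so its sign is $F_{j_1}(\lambda_{j_1}(\xi))+p$. This equals the sign throughout the second chain, which is $F_{j_2}(\lambda_{j_2}(\xi))$. So the equation holds.

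With $\kappa=4\kappa_0$, we obtain
$$\mathbb E[\mathrm{viol}(F)]\le J(1/\theta+\kappa)\le4c\,(1/\theta+\kappa).$$
Some choice of $\omega$ and the other episodes meets this bound. □

## 5. LIMITS OF APPROXIMATIONS

In a passive system, let each agent play its part of a fixed cheapest joint action for the current global state whenever it sees that state. This is optimal at every step except possibly the step of the loss, so it costs at most $\mathrm{OPT}+1$. It has the form of the constant horizon approximation of [18], with a window of one interaction. We show that its error is optimal up to a constant factor.

### 5.1 Small Encodings

**Theorem 4.** *There is an absolute $\varepsilon>0$ such that, for every power of two $n$, some passive single-loss system with $D=\infty$, size polynomial in $n$ and horizon $\Theta(n^2)$ has the following property. Its optimal cost is 0, but every joint policy in which agent 1 has an encoding of size $N\le e^{n/8}/2$ costs at least $\varepsilon$.*

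**Proof.** Let $\xi=(k,x,y)$, where $k\in\{1,\dots,n\}$ is written with $\log_2 n$ bits and $x,y\in\{0,1\}^n$. Let $e_k$ be the $k$th unit vector. Take the single equation
$$F(x,y)+F'(x+e_k,y)=y_k.$$
This is a parity test in which the bits of $k$ are not live. Its automaton stores $k$ and a constant number of bits. Taking both functions to be the inner product satisfies it, so Theorem 3 with $\theta=1$ gives a system with $\mathrm{OPT}=0$.

Suppose $F$ and $F'$ are computed from left to right with $N$ states. The functions $f_y(x)=(-1)^{F(x,y)}$ depend on $x$ only through the memory after $x$. They therefore lie in a subspace of $L^2(\{0,1\}^n)$ of dimension at most $N$. Let $P$ be the orthogonal projection onto it, and define $f'_y$ and $P'$ likewise. Let $S_k$ be translation by $e_k$. Since $f_y$ and $f'_y$ are unit vectors,
$$1-2\,\mathrm{viol}=\mathbb E_y\Big\langle f_y,\frac1n\sum_k(-1)^{y_k}S_kf'_y\Big\rangle\le\frac1n\,\mathbb E_y\Big\|\sum_k(-1)^{y_k}PS_kP'\Big\|.$$
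For $n$ matrices of size at most $N\times N$ and norm at most 1, a sum with independent uniform signs has expected norm at most $\sqrt{2n\ln(2N)}$ [20, Theorem 4.1.1]. The right side is thus at most $1/2$, so $\mathrm{viol}\ge1/4$. By Theorem 3(b), the policy costs at least $1/(16(1+\kappa))$. □

Randomization does not help, since a policy's coins can be fixed. These instances also show that a class can need large encodings while its optimum is trivial to compute. We therefore cannot infer hardness from encoding size, as Theorem 3 of [18] proposes, and we prove it separately.

### 5.2 Computing the Optimal Cost

The next lemma uses three published results.

- **Projection queries [3].** Fix a language in $\mathrm{NTIME}(2^n)$. From an input, one can compute in polynomial time maps $L_1,\dots,L_k:\{0,1\}^d\to\{0,1\}^d$ and a circuit Dec. Each output bit of each $L_i$ is a constant or a literal. For a yes input, some $\Pi:\{0,1\}^d\to\{0,1\}$ makes $\mathrm{Dec}(\Pi(L_1x),\dots,\Pi(L_kx))=1$ for all $x$. For a no input, every $\Pi$ does so for at most half of the $x$.
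- **Parallel repetition [10, 16].** If a two-prover game has value at most $1-\eta$ and $b$-bit answers, its $K$-fold repetition has value at most $\exp(-\Omega(\eta^3K/b))$.
- **Assignment testers [2, 7].** For every $\delta>0$ there are $\gamma>0$ and a polynomial-time map from circuits to 3CNF formulas over their inputs and auxiliary variables, with the following property. Every accepted input extends to a satisfying assignment. For an input at relative distance at least $\delta$ from all accepted inputs, every extension violates at least a fraction $\gamma$ of the clauses.

The proof follows the standard pattern of routing a proof over a structured graph [14], repeating, and composing.

**Lemma 1.** *For some absolute $\gamma_0>0$, it is NEXP-hard to distinguish parity tests with $\mathrm{unsat}\le1/3$ from those with $\mathrm{unsat}\ge1/3+\gamma_0$.*

**Proof.** *Step 1: a game on the hypercube.* Apply [3] to an NEXP-complete language in $\mathrm{NTIME}(2^n)$, and pad $d$ to a power of two. Each $L_i$ is affine. Let $V_i$ be its image, of dimension $d_i$, numbered so that $d_1\le d_2\le\cdots$.

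Choose an affine map $M_i:\{0,1\}^d\to V_i$ that depends only on the first $d_i$ bits and is bijective on them. Every affine surjection from $\{0,1\}^d$ onto $V_i$ equals $M_iU$ for some invertible affine $U$. In particular, write $L_i=M_iU_i$.

For $i<j$ with $V_i\cap V_j\neq\emptyset$, the identity on the intersection extends to an affine surjection $V_j\to V_i$. Hence there is an invertible affine $U_{ij}$ with $M_iU_{ij}x=M_jx$ whenever $M_jx\in V_i$.

By Gaussian elimination, factor each $U\in\{U_i,U_{ij}\}$ as $W_1\cdots W_s$ with $s=O(d^2)$. Each factor has the form $x\mapsto x+e_a$ or $x\mapsto x+x_be_a$ with $b\ne a$. Label each vertex $x$ with bits $G_i(x)$, intended to be $\Pi(M_ix)$, and bits $G_{i,U,h}(x)$ for $1\le h\le s$. Put $G_{i,U,0}=G_i$ and $G_i^U=G_{i,U,s}$. The checks are:

1. $G_{i,U,h}(x)=G_{i,U,h-1}(W_hx)$;
2. $G_i(x)=G_i(x+e_a)$ for $a>d_i$;
3. $G_i^{U_{ij}}(x)=G_j(x)$ whenever $M_jx\in V_i$;
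4. $\mathrm{Dec}(G_1^{U_1}(x),\dots,G_k^{U_k}(x))=1$.

An edge of the hypercube passes if all checks involving only its endpoints hold. For a yes input, the intended labels pass every edge.

Suppose a labeling fails a fraction $\eta$ of the edges. Then each check fails for at most a fraction $d\eta$ of the $x$. Call a fraction *small* if it is at most $\eta$ times a fixed polynomial in the input length.

By check 2, resampling the last $d-d_i$ bits one at a time changes $G_i$ with small probability. So $G_i$ differs on a small fraction from $\Pi_iM_i$, for some function $\Pi_i$ on $V_i$. Every $W_h$ is a bijection, so by check 1, $G_i^U$ differs on a small fraction from $\Pi_iM_iU$. By check 3, the points where $\Pi_i$ and $\Pi_j$ disagree form a small fraction of $V_j$ when $i<j$.

Define $\Pi(v)=\Pi_i(v)$ for the least $i$ with $v\in V_i$, and arbitrarily elsewhere. For every $j$, it differs from $\Pi_j$ on a small fraction of $V_j$. Since $L_jx$ is uniform on $V_j$, check 4 shows that Dec rejects $\Pi$ with small probability. For a no input, $\eta$ is therefore at least inverse polynomial.

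Now give a uniform $x$ to one prover and $x+e_a$, for uniform $a$, to another. Ask for the two labels and test the edge. Conditioned on the parity of $x$, their strategies form a single labeling, so this game has the same gap.

*Step 2: a constant gap.* Repeat the game polynomially many times, so that no inputs have value at most $1/2$. Its randomness is the uniform bit string $\xi=(a_1,x_1,\dots,a_K,x_K)$. Its questions are $X=(x_i)_i$ and $X'=(x_i+e_{a_i})_i$.

Let Enc be an explicit binary linear code of constant relative distance $\delta_0$. Pad $\xi$ and the answers to a common length. Take the circuit that accepts exactly the triples $(\mathrm{Enc}(\xi),\mathrm{Enc}(\alpha),\mathrm{Enc}(\alpha'))$ in which the answers $\alpha,\alpha'$ win on $\xi$. Apply the assignment tester with $\delta=\delta_0/6$.

In the resulting formula, substitute the true bits of $\mathrm{Enc}(\xi)$ for the first block. Treat the variables of the second block as unknown functions of $X$, those of the third as unknown functions of $X'$, and the auxiliary variables as unknown functions of $\xi$.

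For a yes input, all clauses can be satisfied for all $\xi$. For a no input, decoding the second and third blocks to nearest codewords gives strategies that lose on at least half of the $\xi$. For those $\xi$, the circuit's input is at distance at least $\delta_0/6$ from every accepted input. A random clause thus fails with probability at least $\gamma/2$.

*Step 3: equations.* For each clause $u_1\vee u_2\vee u_3$, add an unknown function $w$ of $\xi$. Impose the three pairwise inequalities on $(u_1,u_2,w)$ and the three on $(\neg w,u_3,0)$. For the best $w$, two of the six fail if the clause holds, and four fail otherwise.

Introduce a symbol $Z$ with no live coordinates, and replace each known bit $g(\xi)$, including the constant 0, by $Z+g(\xi)$. Every inequality is now an equation in two symbols. Complementing all unknowns preserves every equation, so we may assume $Z=0$. The optimum is $1/3$ for yes inputs and at least $1/3+\gamma/6$ for no inputs.

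The views $\xi$, $X$, $X'$ and the empty view, padded with zeros, have the form required by Definition 3. Each right side is affine in $\xi$. The automaton therefore needs only its position, the current $a_i$, the latest bit and one running parity. □

**Theorem 5.** *Deciding a single-loss system with $D=\infty$ is NEXP-complete. For an absolute $\varepsilon>0$, approximating OPT within additive error $\varepsilon$ is NEXP-hard. Both statements hold for passive systems with costs in $\{0,1\}$, 32 actions per agent and one local state for agent 2.*

**Proof.** A joint policy can be guessed and evaluated in exponential time. For hardness, fix a rational $\theta\in(0,1]$ with
$$\frac{1/3+\gamma_0}{1+\kappa\theta}\ge\frac13+\frac{\gamma_0}2,$$
and apply Theorem 3 to the tests of Lemma 1. Yes instances have $\mathrm{OPT}\le\theta/12$. No instances have $\mathrm{OPT}\ge\theta/12+\theta\gamma_0/8$. Any $\varepsilon<\theta\gamma_0/16$ separates them. □

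## 6. CONCLUSIONS

For two transition independent agents that exchange their states at every step, one randomly lost message yields problems in P and problems complete for NP, PSPACE and NEXP, according to when the sender is told. Polynomial encodability holds exactly when the notice arrives by the next step. If it never arrives, then in the worst case over passive systems no polynomial encoding beats the memoryless guarantee by more than a constant factor.

Our constants $\varepsilon$ are small, and the exact threshold between $\varepsilon$ and 1 remains open. Our lower bounds also rely on the sender being unaware of the loss for a time. They do not settle the token collecting problem of [18], in which both agents know when a synchronization has occurred.
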